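# Order reduction in singularly perturbed optimal control when the small parameter is uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study singularly perturbed optimal control problems in which one open loop control must serve all values of the small parameter in an interval $[\varepsilon,\kappa\varepsilon]$. The systems are nonlinear, affine in the control or relaxed, have bounded trajectories, and satisfy Tikhonov's stability condition. If the data are $C^2$, and both the reduced payoff and the Hamiltonian are maximized with a quadratic margin, then order reduction gives the exact limit of the max-min value once $\kappa$ exceeds a finite threshold. This holds even when it fails for $\kappa=1$. Under weaker assumptions we bound the remaining gap in terms of $\kappa$, and show that each type of bound is attained. For an example of Veliov, solved by Artstein for a known parameter, we also find the limit value under noisy feedback.

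**Keywords:** singular perturbations, optimal control, order reduction, uncertain time scale, limit occupational measures

## 1. Introduction

We ask how much of the gain produced by rapidly oscillating controls survives when the singular perturbation parameter is not known exactly. The model case is the following problem of Veliov (1996, Example 5):

$$\begin{aligned}&\text{maximize}&&\int_0^1|y_1(t)-2y_2(t)|\,dt\\&\text{subject to}&&\varepsilon\dot y_1=-y_1+u,\quad \varepsilon\dot y_2=-2y_2+u,\quad |u|\le1.\end{aligned}\tag{1.1}$$

Order reduction, that is, setting $\varepsilon=0$, predicts the value $0$. Artstein (2002) showed that the values converge to $V^*\approx0.29129$, and that this limit is achieved by a square wave with period proportional to $\varepsilon$. He noted that this open loop solution must be adjusted to $\varepsilon$, and he avoided the adjustment by a feedback based on exact measurements of the fast state.

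We show that the need for adjustment is a general feature of problems of the form

$$\begin{aligned}&\text{maximize}&&J_\varepsilon(u)=\int_0^1c(x,y,u)\,dt\\&\text{subject to}&&\dot x=f(x,y,u),\quad\varepsilon\dot y=g(x,y,u),\quad u\in U,\end{aligned}\tag{1.2}$$

where $x\in R^n$, $y\in R^m$, and the initial state $(x_0,y_0)$ is given. Let $J_0$ be the payoff of the reduced problem and $V_0$ its value. If the parameter is known only up to a factor $\kappa\ge1$, the payoff that can be guaranteed is

$$\operatorname{val}(\varepsilon,\kappa)=\sup_u\ \inf_{1\le\lambda\le\kappa}J_{\lambda\varepsilon}(u).$$

We study the gap

$$\Gamma(\kappa)=\limsup_{\varepsilon\to0}\operatorname{val}(\varepsilon,\kappa)-V_0.\tag{1.3}$$

The case $\kappa=1$ has a large literature. Order reduction is justified under convexity-type conditions, see Kokotovic, Khalil and O'Reilly (1986) and Bensoussan (1988), and for a scalar fast variable, see Artstein and Leizarowitz (2002). In general it fails, see Dontchev and Veliov (1983), Gaitsgory (1992) and Leizarowitz (2002). The correct limit is then described by limit occupational measures (Artstein and Gaitsgory, 2000), and in the plane by periodic orbits (Artstein and Bright, 2010).

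In these limits the control is chosen after $\varepsilon$. Yet $\varepsilon$ often stands for a poorly known parasitic time constant. Near optimal controllers independent of $\varepsilon$ are available for regulator problems in which the reduced description is valid from the start, see Kokotovic, Khalil and O'Reilly (1986) and Fridman (2001). We know of no earlier study of (1.3) for problems in which it is not valid.

Our standing assumptions are bounded trajectories, affine dependence on the control (which relaxation provides), and Tikhonov's stability condition. The payoff need not be concave. We prove the following.

* The error of order reduction in (1.2), for any control, is bounded by a multiple of the payoff which that control earns in (1.1), plus $O(\varepsilon)$. It follows that $\Gamma(\kappa)=O((\log\kappa)^{-1/2})$.
* For $C^2$ data, $\Gamma(\kappa)=O(1/\log\kappa)$.
* If, in addition, $J_0$ is maximized with a quadratic margin, then $\Gamma(\kappa)=O(\kappa^{-\gamma})$ for some $\gamma>0$.
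* If the Hamiltonian is also maximized with a quadratic margin, then $\Gamma(\kappa)=0$ for all $\kappa$ beyond a finite threshold.

The last statement is the main result. Its two margin conditions concern only the reduced problem, and they allow $\Gamma(1)>0$. Feedback through measurements with a fixed noise level does not improve the order in the first statement. For (1.1), with $y_1$ measured in white noise of level $\sigma$, the limit value tends to $\max(1-8\theta,0)V^*$ when $\kappa\to\infty$, $\sigma\to0$ and $\sigma^2\log\log\kappa\to\theta$.

Section 2 establishes the error estimates for (1.2). Section 3 applies them to the limit value. In Section 4 we return to (1.1), show that all four behaviors of $\Gamma$ occur, and solve the problem with noisy measurements.

## 2. The general case: the error of order reduction

A control is a measurable function $u:[0,1]\to U$. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\|\cdot\|$ when $p=2$. Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on the control, on $\varepsilon\in(0,\frac12]$, or on $\kappa$.

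HYPOTHESIS 2.1 *The set $U$ is a compact convex subset of a separable Hilbert space $H$. The functions $f,g,c$ are affine in $u$, for instance $g=g_0(x,y)+g_1(x,y)u$, with coefficients locally Lipschitz on $R^{n+m}$. There are a compact convex set $X$ and a compact set $D$ such that all trajectories of* (1.2) *with $0<\varepsilon\le\frac12$ stay in $X\times D$.*

After a translation we may assume that $0\in U$. We call the data *smooth* if the coefficients are $C^2$. The next hypothesis is the stability condition of Tikhonov's theorem.

HYPOTHESIS 2.2 *The coefficients of $g$ are $C^1$. For every $(x,v)\in X\times U$, the set $D$ is forward invariant under the frozen equation*

$$\frac{dy}{ds}=g(x,y,v),\tag{2.1}$$

*and all its solutions in $D$ converge to an equilibrium $Y(x,v)$, at which the eigenvalues of $g_y$ have negative real parts. For every control, the reduced equation*

$$\dot x=f(x,Y(x,u),u),\qquad x(0)=x_0,\tag{2.2}$$

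*has a solution in $X$ on $[0,1]$.*

A bar denotes the substitution $y=Y(x,u)$. Thus $J_0(u)=\int_0^1\bar c(x,u)\,dt$ along (2.2), and $V_0=\sup J_0$.

Since $Y(x,v)$ is the only zero of $g(x,\cdot,v)$ in $D$, it is continuous. By the implicit function theorem it is Lipschitz on the convex set $X\times U$, and for smooth data so is its derivative $-g_y^{-1}(g_x,g_1)$.

REMARK 2.1 *We allow infinite dimensional $H$ in order to cover nonaffine problems. Let $(f,g,c)$ be a $C^\infty$ function of $(x,y,a)$, with the control $a$ in a compact subset of $R^k$. Cut it off in $(x,y)$ outside a neighborhood of $X\times D$. Then $a\mapsto(f,g,c)(\cdot,\cdot,a)$ is a Lipschitz map into a Sobolev space $H$ of order greater than $2+(n+m)/2$. Let $U$ be the closed convex hull of its image, and let $u\in U$ act by evaluation at $(x,y)$. This is the relaxed problem, and its data are affine and smooth. Relaxation does not change $\operatorname{val}(\varepsilon,\kappa)$, because the usual approximation by ordinary controls is uniform in $\lambda\in[1,\kappa]$. Hypothesis* 2.2 *and $V_0$ then refer to the relaxed problem.*

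Given a control $u$, extend it by zero to the real line and feed it into the equations of (1.1). That is, let $z_1,z_2$ vanish for $t\le0$ and solve $\varepsilon\dot z_j=-jz_j+u$ in $H$. Put

$$v=v_\varepsilon=2(z_1-z_2),\qquad w=w_\varepsilon=2z_2-z_1.$$

Then $\|w\|_1$ is the payoff of $u$ in (1.1), started at the origin. The function

$$v(t)=\int_0^\infty2(e^{-s}-e^{-2s})\,u(t-\varepsilon s)\,ds$$

is an average of values of $u$, so it is itself a control. Differentiation gives

$$\varepsilon\dot v=2w,\qquad u-v=3w+\varepsilon\dot w.\tag{2.3}$$

Let a hat denote the unitary Fourier transform, and put $r=\varepsilon|\omega|$. Then

$$|\hat w|^2=W(r)|\hat u|^2,\qquad|\hat v|^2+|\hat w|^2=\frac{|\hat u|^2}{1+r^2},\qquad W(r)=\frac{r^2}{(1+r^2)(4+r^2)}\le\frac r{1+r^2}.\tag{2.4}$$

Define

$$Q_\varepsilon(u)=\int_R\frac{\varepsilon|\omega|}{1+\varepsilon^2\omega^2}\,|\hat u(\omega)|^2\,d\omega,\qquad I=\int_0^\infty W(r)\frac{dr}r=\frac{\log2}3.$$

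The theorems of Plancherel and Fubini give

$$\int_0^\infty\|w_\varepsilon\|^2\,\frac{d\varepsilon}\varepsilon\le I\|u\|^2,\qquad\int_0^\infty Q_\varepsilon(u)\,\frac{d\varepsilon}\varepsilon=\frac\pi2\|u\|^2.\tag{2.5}$$

These are instances of the classical Littlewood–Paley identity (see Stein, 1970). Our task is to bound the error of order reduction in the nonlinear problem by the integrands in (2.5).

Call a function on $[0,1]$ *regular* if it is bounded by $C$ and has Lipschitz constant at most $C/\varepsilon$. The trajectory $(x,y)$ of $u$, the functions $v$ and $w$, and fixed Lipschitz functions of them are regular. If $a$ is regular, then (2.3) and integration by parts give

$$\Big|\int_{t_0}^{t_1}\langle a,u-v\rangle\,dt\Big|\le C\Big(\varepsilon|w(t_0)|+\varepsilon|w(t_1)|+\int_{t_0}^{t_1}|w|\,dt\Big).\tag{2.6}$$

LEMMA 2.1 *Under Hypotheses* 2.1 *and* 2.2, *the distance $d(t)=|y(t)-Y(x(t),v(t))|$ satisfies $\|d\|_p\le C(\|w\|_p+\varepsilon^{1/p})$ for $p=1,2$.*

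*Proof.* By compactness of $X\times U$, the equilibria $Y(x,v)$ are exponentially stable, with uniform constants, in balls of a fixed radius. By compactness again, all solutions of (2.1) in $D$ enter these balls within a uniformly bounded time. Hence there is a time $S$ after which every solution of (2.1) in $D$ has at least halved its initial distance to $Y(x,v)$. We may assume $S\varepsilon<1$, since otherwise the claim is trivial.

Let $0\le t_0<t_1=t_0+S\varepsilon\le1$, and put $A(t_0)=\varepsilon^{-1}\int_{t_0}^{t_1}|w|\,dt$. On $[t_0,t_1]$ the pair $(x,v)$ varies by $O(\varepsilon+A(t_0))$. Applying (2.6) to the rows of $g_1(x,y)$, we obtain on this interval

$$y(t)=y(t_0)+\frac1\varepsilon\int_{t_0}^tg(x(t_0),y(t'),v(t_0))\,dt'+O\big(|w(t_0)|+|w(t)|+A(t_0)+\varepsilon\big).$$

We compare $y$ with the frozen solution starting at $y(t_0)$. Gronwall's inequality and the Lipschitz continuity of $Y$ yield

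$$d(t_1)\le\tfrac12d(t_0)+C\big(|w(t_0)|+|w(t_1)|+A(t_0)+\varepsilon\big).$$

Take $L^p$ norms in $t_0\in[0,1-S\varepsilon]$. The norm of $A$ is at most $S\|w\|_p$, and the norm of $d$ on $[0,S\varepsilon]$ is $O(\varepsilon^{1/p})$. Therefore $\|d\|_p\le\frac12\|d\|_p+C(\|w\|_p+\varepsilon^{1/p})$. ■

For a second order estimate we use the seminorm

$$[a]^2=\int_0^1\!\!\int_0^1\frac{|a(t)-a(t')|^2}{|t-t'|^2}\,dt\,dt'.$$

The same double integral over the whole line equals $2\pi\int|\omega||\hat a|^2d\omega$.

LEMMA 2.2 *If $a$ and $b$ are regular and $0\le T\le1$, then*

$$\Big|\int_0^T\langle a,\dot b\rangle\,dt\Big|\le[a]^2+[b]^2+C|\log\varepsilon|.$$

*Proof.* Restrict both functions to $[0,T]$. Continue them linearly to zero over $[-\varepsilon,0]$ and $[T,T+\varepsilon]$, and by zero beyond. The integral over the line differs from the original one by $O(1)$. By Plancherel's theorem its modulus is at most $\frac12\int|\omega|(|\hat a|^2+|\hat b|^2)\,d\omega$.

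It remains to compare the double integrals over $R^2$ and over $[0,T]^2$. For $\tau>0$, consider the times $t$ for which $(t,t+\tau)\notin[0,T]^2$ and $a(t)\ne a(t+\tau)$. They form a set of measure at most $C\min(\tau+\varepsilon,1)$. The added part of the double integral is therefore at most

$$C\int_0^\infty\min(\tau+\varepsilon,1)\min(\varepsilon^{-2},\tau^{-2})\,d\tau\le C|\log\varepsilon|.$$

The same holds for $b$. ■

LEMMA 2.3 *Under Hypotheses* 2.1 *and* 2.2,

$$\|d\|^2+\varepsilon\big([x]^2+[y]^2+[v]^2+[w]^2\big)\le C(Q_\varepsilon(u)+\varepsilon).$$

*Proof.* By (2.4), $\|w\|^2\le Q_\varepsilon(u)$ and $\varepsilon([v]^2+[w]^2)\le2\pi Q_\varepsilon(u)$. Lemma 2.1 bounds $\|d\|$, and $[x]\le C$ because $\dot x$ is bounded.

To treat $y$, write $G(t)=g_1(x(t),y(t))$ and define $\eta$ by

$$y=Y(x,v)+Gw+\eta.$$

The first term has seminorm at most $C([x]+[v])$. For the second, regularity of $G$ gives

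$$|G(t)w(t)-G(t')w(t')|\le C|w(t)-w(t')|+C\min(1,|t-t'|/\varepsilon)\,|w(t')|,$$

so that $\varepsilon[Gw]^2\le C(\varepsilon[w]^2+\|w\|^2)$.

When $\eta$ is differentiated with the help of (2.3), the terms containing $\dot w$ cancel:

$$\varepsilon\dot\eta=g(x,y,v)+3Gw-\varepsilon\dot Gw-\varepsilon\frac d{dt}Y(x,v).$$

Hence $|\eta|+\varepsilon|\dot\eta|\le C(d+|w|+\varepsilon)$. Splitting the double integral at $|t-t'|=\varepsilon$ gives $\varepsilon[\eta]^2\le C(\|\eta\|^2+\varepsilon^2\|\dot\eta\|^2)$, which completes the proof. ■

THEOREM 2.1 *Under Hypotheses* 2.1 *and* 2.2, *for every control $u$ and every $0<\varepsilon\le\frac12$,*

$$|J_\varepsilon(u)-J_0(v_\varepsilon)|\le C(\|w_\varepsilon\|_1+\varepsilon).\tag{2.7}$$

*If the data are smooth, then also*

$$|J_\varepsilon(u)-J_0(v_\varepsilon)|\le C(Q_\varepsilon(u)+\varepsilon|\log\varepsilon|).\tag{2.8}$$

*The same bounds hold for the uniform distance between the slow trajectory of $u$ and the reduced trajectory of $v_\varepsilon$.*

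*Proof.* Write $F=(f,c)=F_0+F_1u$. Along the trajectory of $u$ put

$$E(t)=F(x,y,u)-\bar F(x,v).$$

Since $\bar F$ is Lipschitz, Gronwall's inequality reduces all the claims to bounding $\int_0^TE\,dt$ uniformly in $T\in[0,1]$.

We have $E=F_1(x,y)(u-v)+O(d)$. Thus (2.7) follows from (2.6) and Lemma 2.1.

For smooth data let $P(x,v)=F_yg_y^{-1}$, evaluated at $(x,Y(x,v),v)$. This is a Lipschitz function, and Taylor's formula gives

$$F(x,y,v)-\bar F(x,v)=P\,g(x,y,v)+O(d^2).$$

Substitute $g(x,y,v)=\varepsilon\dot y-g_1(x,y)(u-v)$, and use (2.3) in the form $u-v=\varepsilon\frac d{dt}(\frac32v+w)$. The result is

$$E=\varepsilon P\,\dot y+\varepsilon(F_1-Pg_1)\frac d{dt}\Big(\frac32v+w\Big)+O(d^2).$$

Both $P$ and $F_1-Pg_1$ are regular, with seminorms at most $C([x]+[y]+[v])$. Applying Lemma 2.2 to each row, and then Lemma 2.3, we obtain (2.8). ■

COROLLARY 2.1 *Assume Hypotheses* 2.1 *and* 2.2. *For every control $u$ and every $\delta>0$, the set of $\varepsilon\in(0,\frac12]$ with $J_\varepsilon(u)\ge V_0+\delta$ has measure at most $C/\delta^2$ with respect to $d\varepsilon/\varepsilon$. For smooth data its measure is at most $C/\delta$.*

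*Proof.* We have $J_0(v_\varepsilon)\le V_0$. Integrate the square of (2.7), or (2.8) itself, and use (2.5). ■

## 3. The general case: the limit value

Assume Hypotheses 2.1 and 2.2. For a fixed control, (2.4) shows that $w_\varepsilon\to0$ and $v_\varepsilon\to u$ in $L^2$. So $J_\varepsilon(u)\to J_0(u)$ by (2.7). Consequently, for every $\kappa$,

$$\liminf_{\varepsilon\to0}\operatorname{val}(\varepsilon,\kappa)\ge V_0.\tag{3.1}$$

The reverse inequality will follow from two nondegeneracy conditions on the reduced problem. In both, the data are taken to be smooth.

HYPOTHESIS 3.1 *There are an optimal control $u^*$ of the reduced problem and a number $\alpha>0$ such that $J_0(u)\le V_0-\alpha\|u-u^*\|^2$ for every control $u$.*

Let $x^*$ be the reduced trajectory of $u^*$. Along $(x^*,u^*)$ define the costate $\psi$ and the switching function $p$ by

$$\dot\psi=-\partial_x(\bar c+\psi\cdot\bar f),\qquad\psi(1)=0,\qquad p=\partial_u(\bar c+\psi\cdot\bar f).$$

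By the chain rule, $p$ is also the coefficient of $u$ in the Hamiltonian $\mathcal H=c+\psi\cdot f+\chi\cdot g$, where $\chi(t)$ is determined by $\partial_y\mathcal H=0$ along the reduced optimum. The second condition asks that this Hamiltonian be maximized with a quadratic margin.

HYPOTHESIS 3.2 *For some $\alpha>0$, almost every $t$ and all $u\in U$,*

$$\langle p(t),u^*(t)-u\rangle\ge\alpha|u-u^*(t)|^2.$$

In the setting of Remark 2.1, suppose that the reduced optimum is an ordinary control $a^*$. A relaxed control value $\nu$ then satisfies $|u-u^*|^2\le C\int|a-a^*|^2\nu(da)$. So both hypotheses hold if the Hamiltonian loses a fixed multiple of $|a-a^*(t)|^2$, and the reduced payoff loses a fixed multiple of $\int_0^1\!\int|a-a^*(t)|^2\nu_t(da)\,dt$.

THEOREM 3.1 *Let the data be smooth, and assume Hypotheses* 2.1, 2.2, 3.1 *and* 3.2. *There is a finite $\kappa_0$ such that*

$$\lim_{\varepsilon\to0}\operatorname{val}(\varepsilon,\kappa)=V_0\qquad\text{for every }\kappa\ge\kappa_0.$$

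*For such $\kappa$ the control $u^*$ attains this value in the limit, and every family of controls that does so converges to $u^*$ in $L^2$.*

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $u$. Put $\tilde u=u-u^*$. Dominated convergence gives $Q_\varepsilon(u^*)\to0$. Hence (2.8) provides a constant $K>0$ such that

$$J_\varepsilon(u)\le J_0(v_\varepsilon)+KQ_\varepsilon(\tilde u)+o(1).\tag{3.2}$$

Consider the affine functional $\Lambda(u)=\int_0^1\langle p,u^*-u\rangle\,dt$. Let $v$ be any control and let $x$ be its reduced trajectory. Write $\bar{\mathcal H}=\bar c+\psi\cdot\bar f$. Integration by parts gives

$$J_0(v)-V_0=\int_0^1\big(\bar{\mathcal H}(x,v)-\bar{\mathcal H}(x^*,u^*)-\partial_x\bar{\mathcal H}(x^*,u^*)(x-x^*)\big)\,dt.$$

The derivative of $\bar{\mathcal H}$ is Lipschitz, and $\sup|x-x^*|\le C\|v-u^*\|$. Therefore

$$\Lambda(v)\le V_0-J_0(v)+C\|v-u^*\|^2\le C'(V_0-J_0(v)),\tag{3.3}$$

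where the last step uses Hypothesis 3.1.

Next, $v_\varepsilon$ is the convolution of $u$ with an approximate identity. Moving the convolution onto the fixed function $p\in L^2$ shows that $\Lambda(v_\varepsilon)=\Lambda(u)+o(1)$. By Hypothesis 3.2, $\Lambda(u)\ge\alpha\|\tilde u\|^2$. Thus (3.3) gives, with $\beta=\alpha/C'$,

$$J_0(v_\varepsilon)\le V_0-\beta\|\tilde u\|^2+o(1).\tag{3.4}$$

Now replace $\varepsilon$ by $\lambda\varepsilon$ in (3.2) and (3.4), and average over $[1,\kappa]$ with respect to $d\lambda/(\lambda\log\kappa)$. The loss in (3.4) is incurred at every scale, while by (2.5) the gain in (3.2) has a finite integral over all scales. We obtain

$$\inf_{1\le\lambda\le\kappa}J_{\lambda\varepsilon}(u)\le V_0-\Big(\beta-\frac{\pi K}{2\log\kappa}\Big)\|u-u^*\|^2+o(1).$$

Take $\kappa_0=\exp(\pi K/\beta)$. For $\kappa\ge\kappa_0$ the bracket is at least $\beta/2$. Since $J_\varepsilon(u^*)\to V_0$, all the claims follow. ■

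Without nondegeneracy the gap may persist, but it still tends to zero.

THEOREM 3.2 *Assume Hypotheses* 2.1 *and* 2.2, *and let $\kappa\ge2$.*

(i) *We have $0\le\Gamma(\kappa)\le C(\log\kappa)^{-1/2}$.*

(ii) *If the data are smooth, then $\Gamma(\kappa)\le C/\log\kappa$.*

(iii) *If the data are smooth and Hypothesis* 3.1 *holds, then $\Gamma(\kappa)\le C\kappa^{-\gamma}$, where $\gamma>0$ depends only on the data.*

*Proof.* Nonnegativity is (3.1). For (i) and (ii), average (2.7) and (2.8), taken at $\lambda\varepsilon$, with respect to $d\lambda/(\lambda\log\kappa)$. Then apply (2.5), together with the Cauchy–Schwarz inequality in case (i).

For (iii) we keep the notation of the preceding proof. The averages of $u^*$ converge to $u^*$ in $L^2(R)$, and $\int_1^\infty|v_\varepsilon|^2dt=O(\varepsilon)$. Hence (2.4) gives

$$\|v_\varepsilon-u^*\|^2\ge\int_R\frac{1-r}{1+r^2}\,|\hat{\tilde u}|^2\,d\omega+o(1),\qquad r=\varepsilon|\omega|.$$

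By (3.2) and Hypothesis 3.1,

$$J_\varepsilon(u)\le V_0+\int_R\Pi(\varepsilon|\omega|)\,|\hat{\tilde u}|^2\,d\omega+o(1),\qquad\Pi(r)=\frac{(K+\alpha)r-\alpha}{1+r^2}.\tag{3.5}$$

The integral $\int_0^\infty\Pi(r)r^{\gamma-1}dr$ tends to $-\infty$ as $\gamma\downarrow0$. Fix $\gamma\in(0,1)$ for which it is negative. Since $\Pi$ changes sign once, from negative to positive, the integral over every interval $(0,b)$ is negative too. Therefore, for every $r>0$,

$$\int_1^\kappa\Pi(\lambda r)\lambda^{\gamma-1}d\lambda\le-\int_0^1\Pi(\lambda r)\lambda^{\gamma-1}d\lambda\le\frac\alpha\gamma.$$

Average (3.5), taken at $\lambda\varepsilon$, with the weight $\lambda^{\gamma-1}$ on $[1,\kappa]$. This gives $\Gamma(\kappa)\le\alpha(\operatorname{diam}U)^2/(\kappa^\gamma-1)$. ■

Inequality (3.5) resembles the frequency test of Bittanti, Fronza and Guardabassi (1973). That test concerns small periodic variations of a steady state, whereas (3.5) holds for all controls.

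A qualitative statement survives without any stability. Let $V_{\rm inv}$ be the supremum of $\int_0^1\!\int c(x(t),y,v)\,d\mu_t\,dt$ subject to

$$\dot x=\int f(x,y,v)\,d\mu_t,\qquad x(0)=x_0,\qquad x(t)\in X.$$

Here $\mu_t$ is a measurable family of probability measures on $D\times U$, and $\mu_t$ is invariant under $dy/ds=g(x(t),y,v)$, $dv/ds=0$. Limits of this kind appear in Artstein and Vigodner (1996) and Vigodner (1997). They allow no oscillation of the control on the fast scale.

PROPOSITION 3.1 *Under Hypothesis* 2.1 *alone,*

$$\lim_{\kappa\to\infty}\ \limsup_{\varepsilon\to0}\operatorname{val}(\varepsilon,\kappa)\le V_{\rm inv}.$$

*Equality holds if there is no slow variable and each frozen equation has exactly one invariant probability measure supported in $D$.*

*Proof.* The outer limit exists by monotonicity. Let $\kappa_j\to\infty$ and $\kappa_j\varepsilon_j\to0$, and let $u_j$ be any controls. By (2.5) there are $\varepsilon_j'\in[\varepsilon_j,\kappa_j\varepsilon_j]$ for which the functions $w_j$ associated with $(u_j,\varepsilon_j')$ tend to zero in $L^2$. Along a subsequence, the corresponding $x_j$ converge uniformly to some $x$, and $(y_j,v_j)$ converge in the sense of Young measures to a family $\mu_t$.

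By (2.6) we may replace $u_j$ by $v_j$ in the payoff and in the integrated slow equation, with errors tending to zero. So both pass to the limit.

To prove invariance, take smooth functions $\varphi_1(t),\varphi_2(y)$ and a Lipschitz function $\varphi_3(v)$. The integral over $[0,1]$ of $\varepsilon_j'\frac d{dt}(\varphi_1\varphi_2(y_j)\varphi_3(v_j))$ tends to zero. Expanding the derivative and using (2.3) and (2.6), we obtain

$$\int_0^1\varphi_1(t)\int\varphi_3(v)\,\nabla\varphi_2(y)\cdot g(x(t),y,v)\,d\mu_t\,dt=0.$$

Thus, for almost every $t$, almost every conditional measure of $\mu_t$ given $v$ is a stationary solution of the Liouville equation of (2.1). The vector field is locally Lipschitz and the support is compact, so this measure is invariant. Hence $\limsup J_{\varepsilon_j'}(u_j)\le V_{\rm inv}$, which proves the inequality.

Under the additional assumption, the payoff of a constant control $v$ converges to the mean of $c$ under the unique invariant measure for $v$. The supremum of these means is $V_{\rm inv}$. ■

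We now allow feedback. Suppose that the controller observes

$$d\xi=h(x,y)\,dt+\sigma\,dB,\tag{3.6}$$

where $h$ is continuous, $\sigma>0$, and $B$ is a standard Brownian motion.

DEFINITION 3.1 *A strategy is a progressively measurable $U$-valued functional of the observation $\xi$ and of an independent random variable drawn at time zero. It may depend on $\varepsilon,\kappa,\sigma$, but not on $\lambda$. We define $\Gamma(\kappa,\sigma)$ as in* (1.3), *with strategies in place of controls and expected payoffs in place of payoffs.*

We use the usual weak formulation (see Liptser and Shiryaev, 1977). Under a reference probability $\mathbb P$, the process $\xi/\sigma$ is a Brownian motion, and (1.2) is solved path by path. The true probability $\mathbb P_\lambda$, for the parameter $\lambda\varepsilon$, has the Girsanov density

$$L_\lambda=\exp\Big(\sigma^{-2}\int_0^1h\cdot d\xi-\tfrac12\sigma^{-2}\int_0^1|h|^2dt\Big).$$

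No restriction is placed on the memory or the gain of a strategy.

PROPOSITION 3.2 *Assume Hypotheses* 2.1 *and* 2.2, *and let $|h|\le M$ on $X\times D$. For $\kappa\ge2$,*

$$0\le\Gamma(\kappa,\sigma)\le Ce^{M^2/(2\sigma^2)}(\log\kappa)^{-1/2}.$$

*Proof.* The lower bound follows from (3.1). Under $\mathbb P$ the law of the control does not depend on $\lambda$. By (2.5), some $\lambda\in[1,\kappa]$ has $\mathbb E\|w_{\lambda\varepsilon}\|^2\le C/\log\kappa$. Since $\mathbb EL_\lambda^2\le e^{M^2/\sigma^2}$, the Cauchy–Schwarz inequality bounds $\mathbb E_\lambda\|w_{\lambda\varepsilon}\|_1$ by the asserted quantity. Now apply (2.7) to each path. ■

## 4. Solving (1.1) with an uncertain parameter

Throughout this section the dynamics is that of (1.1), with $y(0)=0$. Thus $y_j=z_j$. Hypotheses 2.1 and 2.2 hold with $D=[-1,1]^2$ and $Y(u)=(u,u/2)$. We first consider four payoffs, each with $V_0=0$. All lower bounds below remain valid with the lower limit in (1.3).

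THEOREM 4.1 (a) *For $c=|y_1-2y_2|$, as $\kappa\to\infty$,*

$$\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{\log2}{3\log\kappa}}\le\Gamma(\kappa)\le\sqrt{\frac{\log2}{3\log\kappa}}.$$

(b) *For $c=(y_1-2y_2)^2$, we have $\Gamma(\kappa)\log\kappa\to\frac13\log2$.*

(c) *For $c=4y_2^2-2^\gamma y_1^2$ with $0<\gamma<2$, the product $\kappa^\gamma\Gamma(\kappa)$ stays between two positive constants.*

(d) *For $c=(y_1-2y_2)^2-\beta u^2$ with $0<\beta<\frac19$, we have $\Gamma(1)>0$, while $\Gamma(\kappa)=0$ for $\kappa\ge2^{1/(3\beta)}$.*

Payoff (c) satisfies Hypothesis 3.1 with $u^*=0$. Payoff (d) becomes affine in the pair $(u,u^2)$, and on the convex hull of these pairs it satisfies Hypotheses 3.1 and 3.2. So the logarithmic rates of Theorem 3.2 cannot be improved, its exponent may be arbitrarily small, and Hypothesis 3.2 cannot be dropped from Theorem 3.1.

*Proof.* The upper bounds in (a), (b) and (d) follow by averaging with respect to $d\lambda/(\lambda\log\kappa)$ and using (2.5). In (d) the average is at most $(I/\log\kappa-\beta)\|u\|^2$. On the other hand $W(\sqrt2)=\frac19$, so the control $\cos(\sqrt2\,t/\varepsilon)$ shows that $\Gamma(1)\ge\frac12(\frac19-\beta)$.

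For the upper bound in (c), let $A(\varepsilon)=\|y_1\|^2\in[0,1]$. The function $2y_2$ for the parameter $\varepsilon$ equals $y_1$ for the parameter $\varepsilon/2$. Hence $J_\varepsilon(u)=A(\varepsilon/2)-2^\gamma A(\varepsilon)$. With $N=\lfloor\log_2\kappa\rfloor$, the sum $\sum_{k=0}^N2^{k\gamma}J_{2^k\varepsilon}(u)$ telescopes and is at most $1$. This gives $\Gamma(\kappa)\le2^{-N\gamma}\le2^\gamma\kappa^{-\gamma}$.

For the lower bounds in (b) and (c) we divide the time among several frequencies. Let $\phi$ be periodic with $|\phi|\le1$, and let $m(r)$ be the long run average payoff of the control $\phi(rs)$ on the fast scale $s$. The function $m$ is continuous for $r>0$. Use the controls $\phi(\omega_it/\varepsilon)$ on finitely many consecutive intervals of lengths $\rho_i$. By exponential stability, $J_{\lambda\varepsilon}\to\sum\rho_im(\lambda\omega_i)$, uniformly in $\lambda\in[1,\kappa]$. By approximation,

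$$\Gamma(\kappa)\ge\min_{1\le\lambda\le\kappa}\int m(\lambda\omega)\,\rho(d\omega)\tag{4.1}$$

for every probability measure $\rho$ with compact support in $(0,\infty)$.

In (b) let $\phi$ be a square wave. Parseval's identity gives $\int_0^\infty m(r)\,dr/r=I$. Fix $L\ge2$ and take

$$\rho(d\omega)=\frac{d\omega}{\omega\log(L^2\kappa)}\quad\text{on }[1/(L\kappa),L].\tag{4.2}$$

The right hand side of (4.1) is at least $\int_{1/L}^Lm(r)\frac{dr}r\big/\log(L^2\kappa)$. Letting $\kappa\to\infty$ and then $L\to\infty$ proves (b).

In (c) let $\phi=\cos$. Then

$$2m(r)=\frac1{1+(r/2)^2}-\frac{2^\gamma}{1+r^2},\qquad\int_0^\infty m(r)r^{\gamma-1}dr=0.$$

Choose $0<a<b$ and $k>0$ such that $m\le-k$ on $(0,a]$ and $kr^{-2}\le m(r)\le2r^{-2}$ for $r\ge b$. For $1\le\lambda\le\kappa$, removing the two ends of the vanishing integral gives

$$\int_{a/\kappa}^bm(\lambda\omega)\omega^{\gamma-1}d\omega\ge\frac k\gamma\Big(\frac a\kappa\Big)^\gamma-\frac{2b^\gamma}{2-\gamma}(\lambda b)^{-2}.$$

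An atom at $b$ of mass $2b^\gamma/(k(2-\gamma))$ compensates for the last term. The total mass is bounded independently of $\kappa$. Normalizing and using (4.1), we obtain (c).

In (a) we use all the frequencies simultaneously. Let $Z(s)$ be a centered stationary Gaussian process with covariance $\int\cos(\omega s)\,\rho(d\omega)$, where $\rho$ is given by (4.2). Take $u(t)=\operatorname{sign}Z(t/\varepsilon)$. For the parameter $\lambda\varepsilon$, and up to an exponentially decaying term, $2y_2-y_1$ at time $\varepsilon s$ equals

$$G_\lambda(s)=\int_0^\infty k(\tau)\operatorname{sign}Z(s-\lambda\tau)\,d\tau,\qquad k(\tau)=2e^{-2\tau}-e^{-\tau}.$$

The Gaussian variable $\eta=\int_0^\infty k(\tau)Z(-\lambda\tau)\,d\tau$ has variance

$$\Sigma^2=\int W(\lambda\omega)\,\rho(d\omega)\ge\frac1{\log(L^2\kappa)}\int_{1/L}^LW(r)\frac{dr}r.$$

Let $R(\tau)$ be the correlation coefficient of $\eta$ and $Z(-\lambda\tau)$. Then $\int kR\,d\tau=\Sigma$. Since $\int_0^\infty\sqrt{W(r)}\,dr/r$ is finite,

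$$|R(\tau)|\le\Sigma^{-1}\int\sqrt{W(\lambda\omega)}\,\rho(d\omega)\le C(\log\kappa)^{-1/2}.$$

The arcsine formula for the signs of two jointly Gaussian variables now gives

$$\mathbb E|G_\lambda(0)|\ge\mathbb E\big(G_\lambda(0)\operatorname{sign}\eta\big)=\frac2\pi\int_0^\infty k\arcsin R\,d\tau=\frac2\pi\Sigma+O\big((\log\kappa)^{-3/2}\big).$$

A stationary Gaussian process whose spectral measure has no atoms is ergodic (Maruyama, 1949). So there is a sample path along which the time averages of $|G_\lambda|$ converge to $\mathbb E|G_\lambda(0)|$ for all rational $\lambda$. The convergence is uniform on $[1,\kappa]$, because $\lambda\mapsto\lambda^{-1}k(\cdot/\lambda)$ is continuous in $L^1$. This path defines a deterministic control. Letting $\kappa\to\infty$ and then $L\to\infty$ proves (a). ■

We return to the payoff of (1.1), and let the controller observe (3.6) with $h=y_1$. From Artstein (2002, Theorem 3.2 and the construction following it) we use two facts: $\operatorname{val}(\varepsilon,1)\to V^*$, and some periodic control $\phi^*$ has long run average payoff $V^*$. The next result describes the passage from this value to the reduced value $0$.

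THEOREM 4.2 *In problem* (1.1) *with $y(0)=0$ and $h=y_1$, let $\kappa\to\infty$ and $\sigma\to0$ in such a way that $\sigma^2\log\log\kappa\to\theta\in[0,\infty]$. Then*

$$\Gamma(\kappa,\sigma)\to\max(1-8\theta,0)\,V^*.$$

The number $8\theta$ is the time needed to find the scale. The upper bound uses the change of measure familiar from strong converse theorems in information theory. The lower bound uses bisection of the posterior distribution, as in Horstein (1963) and Burnashev and Zigangirov (1974).

*Proof.* STEP 1. *The upper bound.* Fix $0<T<\min(1,8\theta)$, or $T=0$ if $\theta=0$. The state at time $T$ affects the subsequent payoff only by $O(\lambda\varepsilon)$. Hence, on every path, the payoff over $[T,1]$ is at most $(1-T)V^*+o(1)$ as $\varepsilon\to0$. It suffices to show, when $T>0$, that for every strategy some $\lambda$ makes the expected payoff over $[0,T]$ small, uniformly in $\varepsilon$ and in the strategy.

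Let $\mathbb P'$ be the probability under which the observation has drift $u/2$. It does not depend on $\lambda$. Up to time $T$,

$$\log\frac{d\mathbb P_\lambda}{d\mathbb P'}=\frac1\sigma\int_0^T\Big(y_1-\frac u2\Big)dB+\frac1{2\sigma^2}\int_0^T\Big(y_1-\frac u2\Big)^2dt,$$

where $B$ is a Brownian motion under $\mathbb P_\lambda$. The equation for $y_1$ gives

$$\Big(y_1-\frac u2\Big)^2=\frac{u^2}4-\lambda\varepsilon\,y_1\dot y_1,$$

so the last integral is at most $T/4$. By Chebyshev's inequality, the logarithm exceeds $T/(8\sigma^2)+\sigma^{-3/2}$ with $\mathbb P_\lambda$-probability at most $\sigma/4$.

By (2.5), choose $\lambda$ with $\mathbb E'\|w_{\lambda\varepsilon}\|^2\le I/\log\kappa$. Since $|w|\le2$,

$$\mathbb E_\lambda\int_0^Tw_{\lambda\varepsilon}^2\,dt\le\sigma+I\exp\Big(\frac T{8\sigma^2}+\sigma^{-3/2}-\log\log\kappa\Big).$$

The right hand side tends to zero because $T<8\theta$. Letting $T$ increase to $\min(1,8\theta)$ proves the upper bound.

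The payoff is nonnegative, so for the lower bound we may assume $\theta<\frac18$. Fix $0<\delta<\frac13$. We construct a strategy that estimates $\ell=\log\lambda$.

STEP 2. *Probes.* A probe of level $q$ and duration $\Delta$ applies a square wave of half period $e^q\varepsilon$ for a time $\Delta$, and records $\int u\,d\xi$. Given the past, the record is Gaussian with variance $\sigma^2\Delta$. Its mean is $\int uy_1\,dt$. Solving the equation for $y_1$ shows that, as $\varepsilon\to0$, this mean tends to $\Delta\,b(q-\ell)$, where

$$b(q)=1-2e^{-q}\tanh(e^q/2).$$

The convergence is uniform for bounded $q$, $\ell$ and initial states. The function $b$ is strictly increasing, and $|b(q)-\mathbf 1_{q>0}|\le2e^{-|q|}$.

Suppose that the mean of each record is changed by at most $\eta$ times its duration, and that the total duration is at most $1$. The relative entropy between the two laws of the records is then at most $\eta^2/(2\sigma^2)$. By Pinsker's inequality, their distance in total variation is at most

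$$\eta/(2\sigma).\tag{4.3}$$

Since $\varepsilon\to0$ is taken first, we may therefore compute with the limiting means.

STEP 3. *Reduction to a discrete search.* Put $K=\sigma^{-1/2}$ and $N=\lceil\log\kappa\rceil$. Draw $\zeta$ uniformly from $[0,NK]$, and use the levels $q_i=iK-\zeta$, $0\le i\le N$. The search will choose the indices $i$ from the records alone. The law of the records then depends on $\ell$ and $\zeta$ only through $\ell+\zeta$.

For every $\ell\in[0,\log\kappa]$, the law of $\ell+\zeta$ is within $1/K$, in total variation, of the uniform law on $[0,NK]$. Under the latter law, the index $j$ with $q_{j-1}<\ell<q_j$ is uniform on $\{1,\dots,N\}$. Moreover, except with probability $2/\sqrt K$, the distance from $\ell$ to all the levels is at least $\sqrt K$.

Now apply (4.3) with $\eta=2e^{-\sqrt K}$. Up to an error that tends to zero with $\sigma$, uniformly in $\ell$, we may assume that $j$ is uniform and that a probe of level $q_i$ has mean $\Delta\mathbf 1_{j\le i}$.

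STEP 4. *The search.* Let $\pi$ be the posterior distribution of $j$ in this model. At the times $0,\Delta,2\Delta,\dots$, stop if $\max_k\pi_k\ge1-\delta$. Otherwise probe a level $q_i$ that maximizes $P(1-P)$, where $P=\sum_{k\le i}\pi_k$.

Regard the record as the endpoint of a continuous observation with drift $\mathbf 1_{j\le i}$; the endpoint is a sufficient statistic. The formulas of Bayes and Itô give

$$d\pi_k=\sigma^{-1}\pi_k(\mathbf 1_{k\le i}-P)\,d\bar B,$$

where $\bar B$ is the innovation Brownian motion. Hence the nonnegative function

$$\Psi=-\sum_k\pi_k\log\pi_k+2\delta^{-4}\Big(1-\sum_k\pi_k^2\Big)$$

has drift

$$-\frac1{\sigma^2}\Big(\frac{P(1-P)}2+2\delta^{-4}\sum_k\pi_k^2(\mathbf 1_{k\le i}-P)^2\Big).\tag{4.4}$$

At the start of a probe there are two cases.

* If $\max\pi_k\le\delta$, some partial sum is within $\delta$ of $\frac12$. So $P(1-P)\ge\frac14-\delta^2$.
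* If $\delta<\max\pi_k<1-\delta$, one side of the largest atom carries mass at least $\delta/2$. Cutting on that side shows that the maximal $P(1-P)$ is at least $\delta/4$. Then $|\mathbf 1_{k\le i}-P|\ge\delta/4$ for all $k$, and the sum in (4.4) is at least $\delta^4/16$.

In both cases the drift is at most $-(1-4\delta^2)/(8\sigma^2)$. For fixed $i$ it is a polynomial in $\pi$, and $\mathbb E|\pi(t+\tau)-\pi(t)|^2\le\tau/\sigma^2$. We can therefore choose $\Delta$, depending on $N,\sigma,\delta$, so that each probe lowers $\Psi$ in conditional expectation by at least $\Delta(1-5\delta^2)/(8\sigma^2)$. The duration $T_1$ of the search then satisfies

$$\mathbb ET_1\le\frac{8\sigma^2(\log N+2\delta^{-4})}{1-5\delta^2}\ \longrightarrow\ \frac{8\theta}{1-5\delta^2}.\tag{4.5}$$

At the end, the most probable cell $(q_{k-1},q_k)$ contains $\ell$ with probability at least $1-\delta$.

STEP 5. *Tuning.* In the selected cell, probe levels spaced by $\delta$, each for a time $\sigma$. This takes time at most $(K/\delta+1)\sigma$, which tends to zero. Each record, divided by $\sigma$, estimates $b(q-\ell)$ with a Gaussian error of variance $\sigma$. The largest of these errors tends to zero in probability.

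Let $\hat\ell$ be the level whose estimate is closest to $b(0)$. Recall that $b$ is continuous and strictly increasing. So, if the cell is correct, then $|\hat\ell-\ell|\le\delta'$ with probability tending to one, where $\delta'$ depends only on $\delta$ and tends to zero with it.

For the remaining time use the control $\phi^*(t/(e^{\hat\ell}\varepsilon))$. Its average payoff is $m(e^{\ell-\hat\ell})$, where $m$ is the continuous function associated with $\phi^*$ as in (4.1), and $m(1)=V^*$.

The whole procedure is cut off at $t=1$. The payoff is bounded and depends only on events before that time, so the errors in total variation contribute $o(1)$. By (4.5), the lower limit of the guaranteed expected payoff is at least

$$\Big(1-\frac{8\theta}{1-5\delta^2}-\delta\Big)\min_{|q|\le\delta'}m(e^q).$$

Letting $\delta\to0$ completes the proof. ■

## References

ARTSTEIN, Z. (2002) An occupational measure solution to a singularly perturbed optimal control problem. *Control and Cybernetics*, **31**, No. 3.

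ARTSTEIN, Z. and BRIGHT, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.*, **48**, 4963–4986.

ARTSTEIN, Z. and GAITSGORY, V. (2000) The value function of singularly perturbed control systems. *Appl. Math. Optim.*, **41**, 425–445.

ARTSTEIN, Z. and LEIZAROWITZ, A. (2002) Singularly perturbed control systems with one-dimensional fast dynamics. *SIAM J. Control Optim.*, **41**, 641–658.

ARTSTEIN, Z. and VIGODNER, A. (1996) Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh*, **126A**, 541–569.

BENSOUSSAN, A. (1988) *Perturbation Methods in Optimal Control.* Wiley, Chichester.

BITTANTI, S., FRONZA, G. and GUARDABASSI, G. (1973) Periodic control: a frequency domain approach. *IEEE Trans. Automatic Control*, **18**, 33–38.

BURNASHEV, M.V. and ZIGANGIROV, K.SH. (1974) An interval estimation problem for controlled observations. *Problems Inform. Transmission*, **10**, 223–231.

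DONTCHEV, A.L. and VELIOV, V.M. (1983) Singular perturbation in Mayer's problem for linear systems. *SIAM J. Control Optim.*, **21**, 566–581.

FRIDMAN, E. (2001) A descriptor system approach to nonlinear singularly perturbed optimal control problem. *Automatica*, **37**, 543–549.

GAITSGORY, V. (1992) Suboptimization of singularly perturbed control systems. *SIAM J. Control Optim.*, **30**, 1228–1249.

HORSTEIN, M. (1963) Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory*, **9**, 136–143.

KOKOTOVIC, P.V., KHALIL, H.K. and O'REILLY, J. (1986) *Singular Perturbation Methods in Control: Analysis and Design.* Academic Press, London.

LEIZAROWITZ, A. (2002) Order reduction is invalid for singularly perturbed control problems with a vector fast variable. *Math. Control Signals Systems*, **15**, 101–119.

LIPTSER, R.S. and SHIRYAEV, A.N. (1977) *Statistics of Random Processes I.* Springer, New York.

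MARUYAMA, G. (1949) The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyushu Univ. Ser. A*, **4**, 45–106.

STEIN, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

VELIOV, V. (1996) On the model simplification of control/uncertain systems with multiple time scales. *IIASA Working Paper*, WP-96-82, Laxenburg.

VIGODNER, A. (1997) Limits of singularly perturbed control problems with statistical dynamics of fast motions. *SIAM J. Control Optim.*, **35**, 1–28.
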